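# The Price of Double Robustness in Outlier Resistant Estimation of the Conditional Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mo and Wang (2026) estimate the conditional average treatment effect (CATE) by inverse propensity weighted M-estimation. They assume symmetric potential outcomes and a correct propensity score, and they ask for a doubly robust version that keeps the outlier resistance. We determine how far this is possible, uniformly over the model, when the outcome model specifies only a location. Let $r$ be the usual smoothing rate and $\varepsilon$ a small fraction of arbitrary outliers. Either model alone permits error $O(r+\varepsilon)$. We find the minimax rate over their union for a class of designs that includes the covariates and regression functions of Mo and Wang's simulations. With symmetric heteroscedastic errors of tail index $k$, the term $\varepsilon$ becomes $\varepsilon^{k/(k+1)}$, and for $k<2$ the rate in the sample size also deteriorates. For Cauchy-type tails and twice differentiable arm-specific curves in one covariate, $n^{-2/5}+\varepsilon$ becomes $n^{-2/7}+\varepsilon^{1/2}$. Without tail decay, no estimator is uniformly consistent over the union. An augmented Huber estimator, tuned to the parameters of the class, attains these rates.

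*Key words and phrases:* Conditional average treatment effect, Double robustness, Minimax lower bound, Outlier resistance, Zero-bias transformation.

## 1. Introduction

Observational studies of treatment effects are exposed both to misspecified adjustment models and to gross errors in the outcome. Doubly robust estimators address the first danger by remaining valid when either a propensity score model or an outcome regression is correct (Robins et al., 1994). M-estimators address the second by bounding the contribution of each outcome (Huber, 1964). One would like a single estimator to give both protections.

For the CATE given a few covariates, Abrevaya et al. (2015) developed inverse propensity weighting (IPW), and Lee et al. (2017) developed a doubly robust method. Mo and Wang (2026) made the IPW estimator outlier resistant. They assume that each potential outcome is symmetric given the covariates of interest, after the other covariates are integrated out. This lets them use a bounded score and dispense with outcome moments. Their Remark 2 and Section 7 propose adding an outcome regression term, so as to gain double robustness while retaining outlier resistance.

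Estimators with both properties exist when the outcome model says much more than where the outcome is centered. Cantoni and de Luna (2018) model the conditional expectation of the bounded score itself. Molina et al. (2017) take the regression error to be independent of the covariates. Harada and Fujisawa (2021) model the conditional density, and they observe that their estimators are biased when the outlier rate varies with the covariates. Musambi and Fokoué (2026) show that a robust outcome fit does not protect the usual augmented estimator. These works analyze particular estimators. Lower bounds for all estimators are available in terms of the smoothness or accuracy of the nuisance functions (Robins et al., 2009; Balakrishnan et al., 2023; Kennedy et al., 2024). They give no obstruction when one nuisance function is exactly right.

We show that heavy tails and outliers create such an obstruction. We take the estimand and the symmetry assumption from Mo and Wang (2026), and our contributions are as follows.

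1. We prove a lower bound for all estimators over the union of the two models. It requires a nondegenerate symmetric component in the working regression and one further continuous covariate (Assumption 4). It holds even though the correct working function is exact.
2. We prove a matching upper bound. The loss is governed by the product of the propensity score error and the heteroscedasticity of the regression errors.
3. We show that the analyst can keep the fast rate under whichever model they choose, and pay the price only under the other.

Section 2 defines the models and the estimator. Sections 3 and 4 give the upper and lower bounds. Section 5 evaluates them in an example, and Section 6 concludes. All proofs are in the Supplementary Materials.

## 2. Doubly Robust CATE Estimation under Contamination

### 2.1 Definition of the Target

Let $Y^{(0)},Y^{(1)}$ be potential outcomes, $T\in\{0,1\}$ the treatment, and $X$ a covariate vector with $d$-dimensional subvector $X_1$. We observe $n\ge2$ independent copies of $(X,T,Y)$. With probability $1-\varepsilon$, independently of everything else, $Y=Y^{(T)}$. Otherwise $Y$ is drawn from an arbitrary law $Q(\cdot\mid X,T)$.

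Fix $c_0\in(0,1/2]$, $s>0$ and $B\ge1$. The analyst has a working propensity score $\tilde\pi(x)\in[c_0,1-c_0]$ and working regressions $\tilde m_t(x)\in[-B,B]$, $t=0,1$. We treat these as fixed functions. Remark 2 covers fitted ones.

**Assumption 1.** (a) $(Y^{(0)},Y^{(1)})\perp T\mid X$. (b) $\pi(x)=P(T=1\mid X=x)$ lies in $[c_0/2,1-c_0/2]$. (c) $X_1$ has a density on $[-1,1]^d$ with values in $[c_0,1/c_0]$.

**Assumption 2.** Given $X_1=x_1$, the law of $Y^{(t)}$ is symmetric about $\mu_t(x_1)$. The derivatives of $\mu_t$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $B$. Those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B$.

The target is $\tau=\mu_1(0)-\mu_0(0)$. It equals $E(Y^{(1)}-Y^{(0)}\mid X_1=0)$ whenever the means exist.

For $k\ge0$ and $\eta\in(0,1)$, let $\mathcal G_k$ be the set of laws $G$ with
$$G(|e|>u)\le\eta\,(B/u)^k\qquad\text{for all }u\ge B.$$
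When $k=2$ we also require $\int e^2\,dG\le B^2$.

**Assumption 3.** The law $F_{t,x}$ of $Y^{(t)}-\tilde m_t(X)$ given $X=x$ belongs to $\mathcal G_k$ for all $t$ and $x$.

**Remark 1.** Cauchy errors correspond to $k=1$. The case $k=0$ imposes no tail decay: a fraction $\eta$ of the errors may be arbitrarily large. For $k>0$, one can make $\eta$ as small as desired by enlarging $B$.

### 2.2 The Two Models and Identification

Both models below consist of laws satisfying Assumptions 1–3.

The *propensity model* $\mathcal P$ requires $\pi=\tilde\pi$. This is the setting of Mo and Wang (2026), in which the IPW version of any bounded odd score is unbiased at $\mu_t$.

The *outcome model* $\mathcal O$ has parameters $\rho\in(0,1]$ and $\omega\in[0,1]$. It requires
$$|\pi-\tilde\pi|\le\rho,\qquad F_{t,x}=(1-\omega)F_t+\omega G_{t,x},\tag{2.1}$$
for unknown laws $F_t,G_{t,x}\in\mathcal G_k$. We consider two versions, each with an index $\kappa$.

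- **Version (S).** All these laws are symmetric about zero, and $\kappa=k$.
- **Version (M).** All these laws have mean zero, $k>1$, and $\kappa=k-1$.

Taking $\rho=\omega=1$ gives the usual meaning of a correct outcome regression, with arbitrary propensity score and arbitrary heteroscedasticity. Taking $\omega=0$ makes the errors independent of $X$.

**Lemma 1.** *Under $\mathcal O$, $\mu_t(X_1)=E\{\tilde m_t(X)\mid X_1\}$, whether or not $Y^{(t)}$ has a mean.*

For a model $\mathcal M$, define
$$\mathcal R(\mathcal M)=\inf_{\hat\tau}\ \sup_{P\in\mathcal M,\;Q}E|\hat\tau-\tau|.$$
The best performance of a doubly robust estimator is $\mathcal R(\mathcal P\cup\mathcal O)$.

### 2.3 An Augmented M-Estimator

Let $\psi_L(y)=\max\{-L,\min(y,L)\}$. Write $\pi_1=\pi$ and $\pi_0=1-\pi$, and define $\tilde\pi_t$ likewise. Fix an arm $t$ and put
$$A_i=1\{T_i=t\}/\tilde\pi_t(X_i),\qquad e_i=Y_i-\tilde m_t(X_i).$$

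Let $S_1$ contain the first $\lfloor n/2\rfloor$ units and $S_2$ the rest. Let $n_t$ count the units of $S_1$ in arm $t$. Define
$$\hat g(y)=n_t^{-1}\sum_{j\in S_1:\,T_j=t}\psi_L(y+e_j),$$
with $\hat g=0$ if $n_t=0$.

Let $z(u)$ be the vector of the $p_s$ monomials on $\mathbb R^d$ of degree less than $s$, beginning with $1$. For $h\in(0,1]$, put $z_i=z(X_{i1}/h)$, $I_i=1\{X_{i1}\in[-h,h]^d\}$ and $N=nh^d$. The estimating function is
$$\Psi(\gamma)=\frac1N\sum_{i\in S_2}I_iz_i\Big[A_i\,\psi_L(Y_i-z_i^\top\gamma)-(A_i-1)\,\hat g\{\tilde m_t(X_i)-z_i^\top\gamma\}\Big].\tag{2.2}$$
Let $\hat\gamma$ minimize $\|\Psi\|$ over $\Gamma=[-B,B]^{p_s}$. Its first coordinate is $\hat\mu_t$, and $\hat\tau=\hat\mu_1-\hat\mu_0$.

The first term of (2.2) is a local polynomial form of Mo and Wang's equation. The second combines fitted values with residuals, as in Molina et al. (2017). We will let $L$ grow, as in adaptive Huber regression (Sun et al., 2020).

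## 3. Robustness Analysis

Throughout, $c$ and $C$ denote positive constants that do not depend on $n,\varepsilon,\rho,\omega,h$ or $L$. Put
$$\alpha=\max(2-k,0),\qquad L_0=(p_s+3)B,\qquad D=\tilde m_t(X)-\mu_t(X_1).$$
Let $\bar F_t=E(F_{t,X}\mid T=t)$ be the law of the uncontaminated residual in arm $t$.

**Proposition 1.** *There is $\eta_0>0$, depending only on $(s,d,c_0)$, with the following property. Under Assumptions 1–3, if $\varepsilon\le\eta\le\eta_0$ and $L\ge L_0$, then*
$$E|\hat\mu_t-\mu_t(0)|\le C\big\{h^s+(L^\alpha/N)^{1/2}+\varepsilon L+\|\Delta_t\|_\infty\big\},$$
*where*
$$\Delta_t(X_1)=E\Big[\Big\{\frac{\pi_t(X)}{\tilde\pi_t(X)}-1\Big\}\int\psi_L(D+e)\,(F_{t,X}-\bar F_t)(de)\ \Big|\ X_1\Big].\tag{3.1}$$

The bias (3.1) vanishes under $\mathcal P$. Under $\mathcal O$ it need not vanish, because clipping shrinks $D$ by an amount that depends on the error law at $X$. Raising $L$ reduces this bias, but it admits more noise and more contamination.

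To state the resulting rate, let
$$\lambda=\rho\,\omega,\qquad \beta=\frac{s}{2s+d},\qquad r=n^{-\beta},\qquad\theta=\frac{\kappa}{\kappa+\alpha\beta}.$$
With the convention $0^0=1$, define
$$R=r+\varepsilon+\lambda^{1-\theta}r^{\theta}+\lambda^{1/(\kappa+1)}\varepsilon^{\kappa/(\kappa+1)}.\tag{3.2}$$

**Theorem 1.** *Suppose $\varepsilon\le\eta\le\eta_0$. In both versions of the outcome model,*
$$\mathcal R(\mathcal P)\le C(r+\varepsilon),\qquad\mathcal R(\mathcal O)\le Cr,\qquad\mathcal R(\mathcal P\cup\mathcal O)\le CR.$$
*The first and third bounds are attained by (2.2) with suitable $L$ and $h$.*

**Remark 2.** Suppose the working functions are fitted on an independent sample, and condition on that sample.

- If $\|\pi-\tilde\pi\|_\infty=O(n^{-1/2})$, then (3.1) is $O\{(L^\alpha/n)^{1/2}\}$ by (S1) below. The variance term absorbs this.
- If (2.1) holds for errors about a function within $O(r+\varepsilon)$ of $\tilde m_t$ in the supremum norm, then (3.1) changes by $O(r+\varepsilon)$, since $\psi_L$ is 1-Lipschitz.

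In either case the bound $CR$ is unchanged.

## 4. Minimax Lower Bound

### 4.1 The Main Result

**Assumption 4.** $X=(X_1,V,U)$ has independent blocks, $X_1$ satisfies Assumption 1(c), and $U$ is real with a continuous distribution. The working regressions are $\tilde m_t(X)=b_t(X_1)+W_t$. Here $b_t$ is $s$-Hölder, and $W_t$ is a bounded function of $V$ whose law is symmetric about zero. Finally, $EW_1^2>0$.

No further condition is placed on $\tilde\pi$.

**Theorem 2.** *Fix a design satisfying Assumption 4 and any $\eta\in(0,1)$. Let $B$ be sufficiently large in terms of the design and $(s,d,k,\eta)$. In both versions of the outcome model, for all $n\ge2$, $\varepsilon\in[0,1)$, $\rho\in(0,1]$ and $\omega\in[0,1]$,*
$$\inf_{\hat\tau}\ \sup_{P\in\mathcal P\cup\mathcal O,\;Q}P(|\hat\tau-\tau|\ge cR)\ge\tfrac14 .$$
*This holds even if the law of $X$ is known. If also $\varepsilon\le\eta\le\eta_0$, then $\mathcal R(\mathcal P\cup\mathcal O)\asymp R$.*

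### 4.2 The Construction

The errors in our construction have a narrow core and a rare wide component. Under $\mathcal O$, selection can move a little mass from one to the other, in a direction that depends on $W_1$. We arrange this so that, after $W_1$ is integrated out, the treated outcomes look shifted by $-a$, except for a wide component that stays in place. Shifting that component as well gives a member of $\mathcal P$ with a different CATE. The last shift is hard to detect because the component is wide.

Write $W=W_1$, with law $P_W$, variance $\sigma^2$, and $|W|\le M$. The zero-bias density of Goldstein and Reinert (1997) is $p^*(u)=\sigma^{-2}E(W1\{W>u\})$. It is an even probability density on $[-M,M]$, and for continuously differentiable $g$,
$$E\{Wg(W)\}=\sigma^2\int g'(u)p^*(u)\,du.\tag{4.1}$$

Let $\ell$ be the standard logistic density. For $L\ge1$, set
$$\delta=\eta L^{-k}/3,\qquad v_0(e)=\ell(e/L)/L,\qquad f_0=(1-\delta)\ell+\delta v_0,$$
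and let $f=p^**f_0$ and $v=p^**v_0$.

Let $a\in[0,1]$ and $|w|\le M$. In version (S), define
$$q_0(e\mid a,w)=v(e)+\frac{(f-v)(e+a)+(f-v)(e-a)}2-\frac{w}{2\sigma^2}\int_{-a}^a\{P_W*(f_0-v_0)\}(e+u)\,du.$$
In version (M), define $q_0(e\mid a,w)=v(e)+(f-v)(e+a)$. In both versions, let
$$q_1(e\mid a,w)=q_0(e\mid a,w)+v(e+a)-v(e).$$

**Lemma 2.**

1. *Both $q_0$ and $q_1$ integrate to one. The function $q_0$ is even in version (S) and has mean zero in version (M). If $L=1$, then $q_0=f$.*
2. *$E\,q_1(y-W\mid a,W)=(P_W*f)(y+a)$ for all $y$.*
3. *$|q_0-f|\le CaL^\kappa f$ and $|q_1-q_0|\le2av/L\le CaL^\kappa f$.*
4. *If $B$ exceeds a threshold that does not depend on $L$, every density bounded by $3f/2$ belongs to $\mathcal G_k$.*

### 4.3 Consequences

Suppose the conditions of both theorems hold.

*Contamination.* For fixed $\lambda>0$ and every finite $k$, the worst-case error over the union is at least $c\,\varepsilon^{\kappa/(\kappa+1)}$ at every sample size. So no doubly robust estimator has a uniform $O(\varepsilon)$ contamination bias, although a bounded score achieves this under $\mathcal P$.

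*Heavy tails.* Let $\varepsilon=0$. If $k\ge2$, double robustness costs nothing in rate. If $k<2$, the rate $r$ is attainable exactly when $\rho\omega=O(r)$.

*No tail decay.* If $k=0$, then $R\asymp r+\varepsilon+\rho\omega$, so uniform consistency fails for fixed $\rho\omega>0$. When $\omega=1$, Proposition 1 with $L=L_0$ already gives this rate from $|\pi-\tilde\pi|\le\rho$ alone. In that case the correctness of the outcome regression brings no improvement in rate.

The analyst can still decide which model bears the loss.

**Corollary 1.** *Under the conditions of Theorems 1 and 2, the following hold, where each error bound is required uniformly with probability at least $0.9$.*

1. *Some estimator has error at most $C(r+\varepsilon)$ on $\mathcal P$ and at most $CR$ on $\mathcal O$.*
2. *Some estimator has error at most $Cr$ on $\mathcal O$ and at most $CR$ on $\mathcal P$.*
3. *No estimator has error below $cR$ on both models.*

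**Remark 3.** In version (S), some nondegeneracy such as $EW_1^2>0$ is necessary. If both working regressions depend only on $X_1$, Lemma 1 gives $D=0$ under $\mathcal O$, and (3.1) vanishes. The loss therefore comes from averaging over covariates outside $X_1$, which is the defining feature of the reduced dimensional CATE.

## 5. Illustration

Mo and Wang (2026) simulate four independent uniform covariates, a logistic propensity score, a control regression equal to zero, and the treated regression
$$10+5X_1+\sin(10X_1)-X_2+3\tanh(X_3/2).$$
Take these as the working functions. After rescaling $X_1$, Assumption 4 holds with $W_1=-X_2+3\tanh(X_3/2)$ and $U=X_4$.

Let $s=2$, $d=1$ and $\rho=\omega=1$. Either model alone permits error $O(n^{-2/5}+\varepsilon)$ for every $k$. Table 1 gives the rates over the union.

**Table 1.** Minimax rates over $\mathcal P\cup\mathcal O$.

| Tails | Symmetric errors (S) | Mean-zero errors (M) |
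|---|---|---|
| $k=2$ (finite variance) | $n^{-2/5}+\varepsilon^{2/3}$ | $n^{-2/5}+\varepsilon^{1/2}$ |
| $k=3/2$ | $n^{-6/17}+\varepsilon^{3/5}$ | $n^{-2/7}+\varepsilon^{1/3}$ |
| $k=1$ (Cauchy type) | $n^{-2/7}+\varepsilon^{1/2}$ | not defined |
| $k=0$ (no decay) | $1$ | not defined |

Mo and Wang's simulated errors are independent of the covariates. Their symmetric settings thus have $\omega=0$, where (3.2) reduces to the order $r+\varepsilon$. The loss in Table 1 arises only when the error law may vary with the covariates.

## 6. Conclusions and Future Directions

Under marginal symmetry, a correct propensity score and a correct outcome location each permit outlier resistant estimation of the CATE at the usual rate. For the designs of Assumption 4, not knowing which of the two is correct raises the minimax error to (3.2).

The lower bound concerns uniform performance. Its least favorable laws change with $n$, so it does not exclude faster convergence at each fixed law. The upper bound assumes a small outlier fraction and uses the parameters of the class to choose $L$ and $h$. Adaptation to these parameters and sharp constants remain open.

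## Supplementary Materials

### S1. Preliminary bounds and proof of Lemma 1

Let $G\in\mathcal G_k$, $|y|\le2B$ and $L\ge4B$. Integrating the tail bound, or using the variance bound when $k=2$, gives
$$\int\psi_L(y+e)^2\,dG\le 2y^2+2\int\min(e^2,L^2)\,dG\le CL^\alpha.\tag{S1}$$

Suppose $G$ is symmetric. Then $\int\psi_L\,dG=0$. The function $\psi_L(y+e)-\psi_L(e)-y$ is bounded by $|y|$ in absolute value and vanishes for $|e|\le L/2$. Hence
$$\Big|\int\psi_L(y+e)\,dG-y\Big|\le|y|\,G(|e|>L/2)\le CL^{-k}.\tag{S2}$$
If instead $G$ has mean zero and $k>1$, then
$$\Big|\int\psi_L(y+e)\,dG-y\Big|\le\int(|e|-L/2)_+\,dG\le CL^{1-k}.\tag{S3}$$

By Assumption 2,
$$E\Big\{\int\psi_L(D+e)\,F_{t,X}(de)\ \Big|\ X_1\Big\}=0.\tag{S4}$$
Under $\mathcal O$, the first inequalities in (S2) and (S3) show that the inner integral tends boundedly to $D$ as $L\to\infty$. Dominated convergence gives $E(D\mid X_1)=0$. ∎

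### S2. Proof of Proposition 1

The error is at most $2B$, so we may assume $N\ge1$. Choose $\gamma^*\in\Gamma$ so that $z(x_1/h)^\top\gamma^*$ is the Taylor polynomial of $\mu_t$ at zero. It differs from $\mu_t$ by at most $Ch^s$ on $[-h,h]^d$.

*Step 1: inverting the equation.* Let $\hat p$ be the fraction of the residuals in $\hat g$ with $|e_j|>B$. Suppose $I_i=1$ and $\gamma\in\Gamma$. An argument of $\psi_L$ in (2.2) lies in $[-L,L]$ whenever the residual it contains is at most $B$ in absolute value. Since $\psi_L$ is nondecreasing and 1-Lipschitz, moving from $\gamma^*$ to $\gamma$ changes the bracket in (2.2) by
$$-\{1-A_iu_i+(A_i-1)u_i'\}\,z_i^\top(\gamma-\gamma^*),$$
where $0\le u_i\le1\{|e_i|>B\}$ and $0\le u_i'\le\hat p$.

Put
$$\Sigma=\frac1N\sum_{i\in S_2}I_iz_iz_i^\top,\qquad H=\frac1N\sum_{i\in S_2}I_i\big(1\{T_i=t,\ |e_i|>B\}+\hat p\big).$$
Then for all $\gamma\in\Gamma$,
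$$\|\Psi(\gamma)-\Psi(\gamma^*)+\Sigma(\gamma-\gamma^*)\|\le(p_s/c_0)\,H\,\|\gamma-\gamma^*\|.$$

By Assumption 1(c), the least eigenvalue of $E\Sigma$ is at least $2\nu$ for some $\nu=\nu(s,d,c_0)>0$. Given $X_i$ and $T_i=t$, the event $|e_i|>B$ has probability at most $\eta+\varepsilon\le2\eta$. Apply Chebyshev's inequality to $n_t$, to $\hat p$, and to the local averages above. This gives an event $\mathcal E$ of probability at least $1-C/N$ on which
$$n_t\ge cn,\qquad \Sigma\succeq\nu\,\mathrm{Id},\qquad H\le C_1\eta,$$
where $C_1$ depends only on $(d,c_0)$.

Take $\eta_0=\min\{1/2,\ c_0\nu/(2p_sC_1)\}$. On $\mathcal E$ we have $\|\Psi(\gamma)-\Psi(\gamma^*)\|\ge(\nu/2)\|\gamma-\gamma^*\|$. Since $\|\Psi(\hat\gamma)\|\le\|\Psi(\gamma^*)\|$,
$$E|\hat\mu_t-\mu_t(0)|\le(4/\nu)\,E\big[\|\Psi(\gamma^*)\|\,1\{n_t\ge cn\}\big]+C/N.$$

*Step 2: the equation at $\gamma^*$.* On $\{n_t\ge cn\}$, make three replacements in $\Psi(\gamma^*)$.

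1. Replace $z_i^\top\gamma^*$ by $\mu_t(X_{i1})$. Both $\psi_L$ and $\hat g$ are 1-Lipschitz, so the expected norm of the change is at most $Ch^s$.
2. Replace contaminated outcomes by clean ones in both halves of the sample. Each affected value of $\psi_L$ changes by at most $2L$, so the cost is at most $C\varepsilon L$.
3. Replace $\hat g(D_i)$ by $\bar g(D_i)$, where $\bar g(y)=\int\psi_L(y+e)\,\bar F_t(de)$. Given $S_2$ and the treatments in $S_1$, the clean residuals are independent with law $\bar F_t\in\mathcal G_k$. By (S1), the cost is at most $C(L^\alpha/n)^{1/2}$.

What remains is $N^{-1}\sum_{i\in S_2}I_iz_i\phi_i$, where
$$\phi_i=A_i\psi_L\{Y_i^{(t)}-\mu_t(X_{i1})\}-(A_i-1)\bar g(D_i).$$
The summands are independent, and $E(\phi_i^2\mid X_{i1})\le CL^\alpha$ by (S1).

Write $g_X=\int\psi_L(D+e)F_{t,X}(de)$. Unconfoundedness gives
$$E(\phi\mid X)=g_X+(\pi_t/\tilde\pi_t-1)\{g_X-\bar g(D)\}.$$
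By (S4), $E(\phi\mid X_1)=\Delta_t(X_1)$. The remaining sum therefore has expected norm at most $C\{(L^\alpha/N)^{1/2}+\|\Delta_t\|_\infty\}$. ∎

### S3. Proof of Theorem 1

Under $\mathcal P$ we have $\Delta_t=0$. Taking $L=L_0$ and $h=n^{-1/(2s+d)}$ gives the first bound.

For the second bound, use the same $h$ and replace the bracket in (2.2) by $\tilde m_t(X_i)-z_i^\top\gamma$. Step 1 then holds with $H=0$. By Lemma 1, the bounded variables $D_i$ are centered given $X_{i1}$. The risk is therefore at most $C(h^s+N^{-1/2})\le Cr$.

For the third bound, note that under $\mathcal O$,
$$F_{t,X}-\bar F_t=\omega\{G_{t,X}-E(G_{t,X}\mid T=t)\}.$$
Applying (S2) or (S3) to both laws on the right gives $\|\Delta_t\|_\infty\le C\lambda L^{-\kappa}$. Take $h=\min\{1,(L^\alpha/n)^{1/(2s+d)}\}$. Throughout $\mathcal P\cup\mathcal O$, the risk is at most
$$C\big(rL^{\alpha\beta}+\varepsilon L+\lambda L^{-\kappa}\big).\tag{S5}$$
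When $L^\alpha>n$, this bound holds trivially because $rL^{\alpha\beta}>1$.

If $\lambda=0$, take $L=L_0$. Otherwise put
$$L_1=(\lambda/r)^{1/(\kappa+\alpha\beta)},\qquad L_2=(\lambda/\varepsilon)^{1/(\kappa+1)},$$
omitting $L_2$ when $\varepsilon=0$. These satisfy
$$rL_1^{\alpha\beta}=\lambda L_1^{-\kappa}=\lambda^{1-\theta}r^\theta,\qquad \varepsilon L_2=\lambda L_2^{-\kappa}=\lambda^{1/(\kappa+1)}\varepsilon^{\kappa/(\kappa+1)}.\tag{S6}$$
With $L=\max\{L_0,\min(L_1,L_2)\}$, the bound (S5) is at most $CR$. ∎

### S4. Proof of Lemma 2

*Part 1.* The functions $f-v$ and $\Lambda=P_W*(f_0-v_0)$ are even and integrate to zero. This gives the total masses, and evenness in version (S). In version (M), $\int e\,(f-v)(e+a)\,de=0$ and $v$ has mean zero. If $L=1$, then $f_0=v_0$, so $q_0=v=f$.

*Part 2.* In version (M), $q_1(e\mid a,w)=f(e+a)$, and the claim follows.

In version (S), put $K=P_W*(f-v)=p^**\Lambda$. By (4.1),
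$$E\{W\Lambda(y+u-W)\}=-\sigma^2K'(y+u).$$
Evaluate $q_0$ at $e=y-W$ and $w=W$, and take expectations. Its second term contributes $\{K(y+a)+K(y-a)\}/2$. Its third contributes $\{K(y+a)-K(y-a)\}/2$. Hence
$$E\,q_1(y-W\mid a,W)=K(y+a)+(P_W*v)(y+a)=(P_W*f)(y+a).$$

*Part 3.* Since $|\ell'|\le\ell$, we have
$$|f_0'|\le f_0,\qquad |v_0'|\le v_0/L,\qquad v_0\le f_0/\delta.$$
Convolution with $p^*$ preserves these inequalities. Using $\exp(x)-1\le2x$ on $[0,1]$,
$$|f(e\pm a)-f(e)|\le2af(e),\qquad|v(e\pm a)-v(e)|\le2av(e)/L\le CaL^{k-1}f(e).$$
Because $\kappa\ge\max(0,k-1)$, this handles every term except the integral in version (S).

For that term, use $|f_0-v_0|\le f_0/\delta$, together with $f_0(e+u)\le\exp(2M+1)f(e)$ for $|u|\le M+1$. The term is at most $M\sigma^{-2}\exp(2M+1)\,af/\delta\le CaL^kf$ in absolute value.

*Part 4.* For $u\ge B\ge2M$, a density bounded by $3f/2$ gives $\{|e|>u\}$ mass at most
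$$3\exp(-u/2)+(\eta/2)L^{-k}\min[1,\,2\exp\{-u/(2L)\}].$$
The first term is at most $(\eta/2)(B/u)^k$ once $B\ge\max\{2k,\,2\log(6/\eta)\}$. The second is at most $\eta/2$ if $k=0$. If $k>0$, it is at most $(\eta/2)C_ku^{-k}$, where $C_k=\sup_{x>0}2x^k\exp(-x/2)$, so $B^k\ge C_k$ suffices. For $k=2$, the second moment is bounded uniformly in $L$ because $\delta L^2=\eta/3$. ∎

### S5. Proof of Theorem 2

Transform $U$ to be uniform on $[0,1]$. Fix a smooth function $\varphi:\mathbb R^d\to[0,1]$, supported in $[-1,1]^d$, with $\varphi(0)=1$. For $a\in(0,1]$, put $h=a^{1/s}$ and $a(x_1)=a\varphi(x_1/h)$. The Hölder norm of $a(\cdot)$ is bounded independently of $a$.

Write $q_j$ for $q_j(\cdot\mid a(X_1),W)$, and put $\rho_1=c_0\rho/2$. We consider pairs $(a,L)$ for which
$$\text{either}\quad L=1\ \text{ and }\ a\le c_1,\qquad\text{or}\quad aL^\kappa\le c_1\lambda.\tag{S7}$$
For a small enough constant $c_1$, Lemma 2 then gives
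$$|q_0-f|\le\rho_1\omega f/2\le f/8,\qquad|q_1-q_0|\le f/4.\tag{S8}$$
In every law below, $Y^{(0)}-\tilde m_0(X)$ has density $f$ given $X$. The variables $T,Y^{(0)},Y^{(1)}$ are independent given $X$. Thus $\mu_0=b_0$.

*Step 1: a law in $\mathcal P$.* Under $P_*$, let $\pi=\tilde\pi$, and let $Y^{(1)}-\tilde m_1(X)$ have conditional density $q_1$. By Lemma 2(2), $Y^{(1)}$ given $X_1$ is symmetric about $b_1(X_1)-a(X_1)$. Assumption 3 follows from (S8) and Lemma 2(4). So $P_*\in\mathcal P$ for large $B$, and its target is $b_1(0)-b_0(0)-a$.

*Step 2: a family in $\mathcal O$.* We hide a sign in $U$, following the idea of Robins and Ritov (1997). Split $[0,1]$ into $J=4n^2$ equal cells. For $\zeta\in\{-1,1\}^J$, let $\xi(U)$ equal $\zeta_j$ on the left half of cell $j$ and $-\zeta_j$ on its right half.

Under $P_\zeta$, let $\pi=\tilde\pi(1+\rho_1\xi)$. Let $Y^{(1)}-\tilde m_1(X)$ have conditional density
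$$f+\xi\,\frac{q_0-f}{\rho_1}=(1-\omega)f+\omega\Big\{f+\xi\,\frac{q_0-f}{\rho_1\omega}\Big\}.$$
If $\omega=0$, then $q_0=f$, and we read the term in braces as $f$.

By (S8) and Lemma 2, the term in braces is a density between $f/2$ and $3f/2$. It belongs to $\mathcal G_k$ and is even or centered, as the version requires. Also $|\pi-\tilde\pi|\le\min(\rho,c_0/2)$.

For every $\zeta$, the sign $\xi(U)$ has mean zero and is independent of $(X_1,V)$. The error therefore has density exactly $f$ given $(X_1,V)$, so Assumption 2 holds with $\mu_1=b_1$. Thus $P_\zeta\in\mathcal O$, and its target is $b_1(0)-b_0(0)$.

*Step 3: averaging over the signs.* Draw $\zeta$ uniformly. If the $U_i$ fall in different cells, the $\xi(U_i)$ are independent fair signs given all the covariates. Averaging over one such sign gives
$$\frac12\sum_{\xi=\pm1}\tilde\pi(1+\rho_1\xi)\Big\{f+\xi\,\frac{q_0-f}{\rho_1}\Big\}=\tilde\pi q_0$$
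for the treated subdensity of the residual, and $(1-\tilde\pi)f$ for the control subdensity. Call this law of one observation $\bar P$.

Two units share a cell with probability at most $n^2/(2J)=1/8$. Hence the mixture of the $P_\zeta^n$ is within total variation distance $1/8$ of $\bar P^n$. The law $\bar P$ differs from the observed law under $P_*$ only in having $q_0$ in place of $q_1$.

Suppose the sample laws generated by $\bar P$ and $P_*$ can be brought within distance $3/8$. Then the mixture is within distance $1/2$ of the sample law under $P_*$, and the two error probabilities of any test between them sum to at least $1/2$. Every estimator consequently satisfies
$$P(|\hat\tau-\tau|\ge a/2)\ge1/4\tag{S9}$$
under $P_*$ or under some $P_\zeta$.

*Step 4: the sampling terms.* Under each law, take $Q$ to be the clean conditional law, so that contamination has no effect. Lemma 2(3), with $q_0\ge f/2$ and $v\le f/\delta$, gives
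$$\int\frac{(q_1-q_0)^2}{q_0}\le\frac{8a(X_1)^2}{L^2}\int\frac{v^2}{f}\le Ca(X_1)^2L^{k-2}.$$
The chi-square divergence for one observation therefore satisfies
$$n\,\chi^2(P_*,\bar P)\le Cna^2h^dL^{k-2}=C(a/r)^{1/\beta}L^{k-2}.$$

We make two choices.

- Take $L=1$ and $a=c_1r$.
- If $k<2$ and $\lambda>r$, take $L=L_1$ and $a=c_1\lambda L_1^{-\kappa}=c_1rL_1^{(2-k)\beta}$.

Both satisfy (S7), and both give $n\chi^2\le Cc_1^{1/\beta}$. The distance between the product laws is at most $\{\exp(n\chi^2)-1\}^{1/2}/2$, which is below $3/8$ for small $c_1$. So (S9) holds for each choice.

*Step 5: the contamination terms.* Let $\varepsilon>0$. We use the standard link between total variation and contamination (see Chen et al., 2018). Put $\iota=\int(q_1-q_0)_+$, which is at most $a/L$ by Lemma 2(3). If $a/L\le\varepsilon$, then
$$Q_j=\frac{1-\varepsilon}{\varepsilon}(q_{1-j}-q_j)_++\Big\{1-\frac{(1-\varepsilon)\iota}{\varepsilon}\Big\}f,\qquad j=0,1,$$
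are densities, and
$$(1-\varepsilon)q_0+\varepsilon Q_0=(1-\varepsilon)q_1+\varepsilon Q_1.$$

Contaminate the treated residuals by $Q_0$ under every $P_\zeta$, and by $Q_1$ under $P_*$. Use $f$ for the controls. These contaminating laws do not depend on $\zeta$, and $\pi$ averages to $\tilde\pi$, so Step 3 still applies. The contaminated versions of $\bar P$ and $P_*$ now coincide.

We again make two choices.

- Take $L=1$ and $a=c_1\varepsilon$.
- If $\lambda>\varepsilon$, take $L=L_2$ and $a=c_1\lambda L_2^{-\kappa}=c_1\varepsilon L_2$.

Both satisfy (S7) and $a/L\le\varepsilon$, so (S9) holds for each.

*Step 6: conclusion.* By (S6), the four choices of $a$ are $c_1$ times the four terms of (3.2). The omitted cases add nothing:

- If $k\ge2$ or $\lambda\le r$, the third term is at most $r$.
- If $\lambda\le\varepsilon$, the fourth term is at most $\varepsilon$.
- If $\varepsilon=0$, the fourth term is zero unless $\kappa=0$, in which case it equals the third.

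Hence (S9) holds for some $a\ge c_1R/4$. Together with Theorem 1, this proves both assertions. ∎

### S6. Proof of Corollary 1

Let $\hat\tau$ attain the third bound of Theorem 1. By Markov's inequality, the interval $[\hat\tau-20CR,\ \hat\tau+20CR]$ contains $\tau$ with probability at least $0.95$ throughout the union.

Project onto this interval the estimator attaining either the first or the second bound of Theorem 1. When the interval contains $\tau$, the projected estimator has error at most $40CR$, and its error is no larger than before projection. A second application of Markov's inequality proves parts 1 and 2. Part 3 follows from Theorem 2. ∎
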